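# OPTIMAL ALGORITHMS FOR FEASIBLE APPROXIMATE PROJECTIONS UNDER SLATER'S CONDITION, WITH AN APPLICATION TO EQUILIBRIUM PROBLEMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C=\{g\le0\}$, where $g$ is a convex function on a real Hilbert space. We determine how many evaluations of $g$ and a subgradient are needed to find an exactly feasible point that satisfies the projection inequality with relative error $\theta\in(0,\frac12]$. For $\theta=\frac12$ this is the task of moving a point into $C$ without increasing its distance to any point of $C$. For Lipschitz $g$ with Slater condition number at most $\kappa$, where $\kappa\ge3$, the worst-case number has order $n\log(1+\kappa^2/(\theta n))$ in dimension $n\ge2$ and $\kappa^2/\theta$ in infinite dimension, with or without randomization. The latter order is attained by a procedure that stores one half-space and needs no problem constants. In contrast, every deterministic Fejér monotone method can fail to reach $C$ in infinite dimension. As an application, we solve equilibrium problems over such sets with feasible iterates and no projections.

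*2020 Mathematics Subject Classification.* 90C25, 90C60, 65K15, 47J25.

*Key words and phrases.* Approximate projection, Fejér monotonicity, oracle complexity, Slater's condition, equilibrium problem.

## 1. Introduction

Throughout, $\mathrm H$ is a real Hilbert space, $g:\mathrm H\to\mathbb R$ is continuous and convex, and the set
$$C=\{x\in\mathrm H:g(x)\le0\}$$
is nonempty. Finitely many constraints $g_i\le 0$ are covered by $g=\max_i g_i$. Given a bifunction $f$ on $C\times C$ that vanishes on the diagonal, the equilibrium problem reads

$$(EP)\qquad\text{find }p\in C\text{ with }f(p,y)\ge0\quad\forall y\in C.$$

Most methods for $(EP)$ use the metric projection $P_C$. If $C$ is known only through values and subgradients of $g$, then computing $P_C$ is itself an infinite process. Khoa and Thang [10] therefore built their algorithms on two weaker operations. The first produces a point $R(x)\in C$ with
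$$\|R(x)-y\|\le\|x-y\|\quad\forall y\in C.\tag{1}$$
The second produces $z\in C$ with $\langle x-z,y-z\rangle\le\epsilon$ for all $y\in C$.

For the first operation they use their Procedure A, which repeats the reflection
$$y^{k+1}=y^k-2g(y^k)w^k/\|w^k\|^2,\qquad w^k\in\partial g(y^k),$$
until $y^k\in C$. Its finiteness is quoted from Konnov [12], whose setting is finite-dimensional. For the second operation they point to the exact projection. This leaves open whether the two operations can be carried out finitely in Hilbert space, and at what cost.

Both are governed by one notion. For $0<\theta\le\frac12$, call $z$ a *$\theta$-projection* of $x$ if $z\in C$ and
$$\langle x-z,y-z\rangle\le\theta\|x-z\|^2\quad\forall y\in C.\tag{2}$$
For $\theta=\frac12$ this is exactly (1), and small $\theta$ gives the second operation.

Suppose that $g$ is $M$-Lipschitz and that some point $c$, unknown to the method, satisfies $g(c)<0$ and $M\|x-c\|\le\kappa|g(c)|$, where $\kappa\ge3$. Our main result (Theorems 3.3, 3.5 and 5.2) is that the number of evaluations needed for a $\theta$-projection is, up to absolute constants,
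$$n\log\Big(1+\frac{\kappa^2}{\theta n}\Big)\ \text{ if }2\le\dim\mathrm H=n<\infty,\qquad\frac{\kappa^2}{\theta}\ \text{ if }\dim\mathrm H=\infty.\tag{3}$$
The upper bounds are deterministic, and the lower bounds allow randomization. Feasibility and (2) hold exactly, $C$ may be unbounded, and the cost does not grow as $x$ approaches $C$.

Procedure A obtains (1) by making each step Fejér monotone. We prove that this approach cannot work in general. Already for $\kappa=7$, every deterministic method with that property runs forever on some instance in infinite dimension, and needs exponentially many steps in $\mathbb R^n$ (Theorem 5.4). Our procedure compares each trial point with $x$ instead of with the preceding trial point.

Let us compare this with earlier work. Relative error criteria that include (2) were used by Aguiar, Ferreira and Prudente [1], who meet them through linear minimization over $C$. Overrelaxed and perceptron-type methods reach $C$ finitely under Slater's condition [3, 11], but they do not aim at (1). The inner loop of Bello Cruz and Iusem [4] preserves (1) but stops at approximate feasibility. The closest result we know is that of Garber and Kretzu [8]. Given a known ball inside $C$, they obtain a feasible point satisfying (1) for $y$ in a shrunken copy of $C$, with a bound that blows up as the shrinkage vanishes. Recent methods for variational inequalities with functional constraints include [6, 20, 21].

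Section 2 collects the tools. Section 3 proves the upper bounds in (3), and Section 4 applies them to $(EP)$. Section 5 constructs the examples that give the lower bounds.

## 2. Preliminaries

A *call* at $y$ returns $g(y)$ and one $w\in\partial g(y)$, and hence the *linearization* $g(y)+\langle w,\cdot-y\rangle$. A method must work whichever subgradients are returned, and their choice may depend on earlier calls. Only calls are counted. We write $t_+=\max\{t,0\}$ and denote closed balls by $B(c,r)$. Constants hidden in $O(\cdot)$ are absolute.

**Definition.** The class $\mathcal G(\kappa)$ consists of the pairs $(g,x)$ such that $g$ is convex and $1$-Lipschitz, and some $c$ satisfies $g(c)<0$ and $\|x-c\|\le\kappa|g(c)|$.

**Lemma 2.1.** (i) *If a point $z\in\mathrm H$ satisfies (2), then $\|z-y\|\le\|x-y\|$ for all $y\in C$, and $\|x-z\|\le\operatorname{dist}(x,C)/(1-\theta)$.*

(ii) *If $g(c)<0$, then $\operatorname{dist}(y,C)\le\|y-c\|\,g(y)_+/|g(c)|$ for all $y\in\mathrm H$.*

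*Proof.* Inequality (2) is equivalent to each of
$$\|z-y\|^2\le\|x-y\|^2-(1-2\theta)\|x-z\|^2,\qquad\langle z-x,y-x\rangle\ge(1-\theta)\|z-x\|^2.$$
These give (i). If $g(y)>0$, then $y+t(c-y)\in C$ for $t=g(y)/(g(y)+|g(c)|)$, which gives (ii). □

We use two facts about a centered nondegenerate Gaussian measure $\gamma$ on $\mathbb R^n$.

- If $K$ is convex with $\gamma(K)>0$, then a hyperplane through the barycenter of $\gamma|_K$ leaves at least $1/e$ of the mass of $K$ on each side [14, Lemma 5.12].
- The measure of an intersection of finitely many slabs symmetric about $0$ is at least the product of their measures [18].

They yield the following version of the center of gravity method. The factor $\sqrt n$ in it is what makes (3) sharp in intermediate dimensions.

**Lemma 2.2.** *Let $o\in\mathbb R^n$, $0<\mu\sqrt n\le R$ and $N=\lceil3n\log(4R/(\mu\sqrt n))\rceil$. There is a rule that chooses points $m^1,\dots,m^N$, receiving an arbitrary vector $\zeta^k$ after each $m^k$, such that every $y\in B(o,R)$ satisfies $\langle\zeta^k,m^k-y\rangle\le\mu\|\zeta^k\|$ for some $k$.*

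*Proof.* We may assume that $o=0$, $R=1$ and all $\zeta^k\ne0$. Let $\gamma$ have covariance $I/n$ and put $K_0=\mathbb R^n$. Let $m^k$ be the barycenter of $\gamma|_{K_{k-1}}$, and set $K_k=K_{k-1}\cap\{\langle\zeta^k,\cdot-m^k\rangle\le0\}$. Then $0<\gamma(K_N)\le(1-1/e)^N$.

If the assertion fails for $y$, then $y+S\subset K_N$, where
$$S=\{v:|\langle\zeta^k,v\rangle|\le\mu\|\zeta^k\|\text{ for all }k\le N\}.$$
Put $s=\mu\sqrt n/2\le1$. The set $S/s$ is an intersection of $N$ slabs whose half-width is two standard deviations. The symmetry of $S$, a change of variables and the slab inequality give
$$\gamma(y+S)\ge e^{-n/2}\gamma(S)\ge e^{-n/2}s^n\gamma(S/s)\ge e^{-n/2}s^n\,0.95^N.$$
Since $\log(0.95/(1-1/e))>0.4$, we obtain $N\le2.5\,n\log(2/s)$. This contradicts the choice of $N$. □

**Lemma 2.3** ([17, Lemma 2.6]). *Let $\xi_k\ge0$, $t_k\in(0,1)$, $\sum t_k=\infty$ and $\xi_{k+1}\le(1-t_k)\xi_k+t_kb_k$. Suppose that $\limsup_j b_{k_j}\le0$ for every subsequence with $\liminf_j(\xi_{k_j+1}-\xi_{k_j})\ge0$. Then $\xi_k\to0$.*

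## 3. Algorithms for the approximate projection

Fix $x\in\mathrm H$. A call at a point $z\notin C$ returns $w\ne0$, because $C\ne\emptyset$. Define the *depth* $h$ and the *cut* $(u,b)$ at $z$ by
$$h=\frac{g(z)}{\|w\|},\qquad u=-\frac w{\|w\|},\qquad b=h+\langle u,z-x\rangle.$$
The subgradient inequality becomes
$$\langle u,y-x\rangle\ge b-g(y)/\|w\|\quad\forall y\in\mathrm H.\tag{4}$$

**Procedure B.** Data: $x\in\mathrm H$ and $\theta\in(0,\frac12]$. Output: a point $\Pi_\theta(x)$.

**Step a.** If $g(x)\le0$, return $x$. Otherwise let $(a,\beta)$ be the cut at $x$.

**Step b.** Compute
$$z=x+\frac{\beta}{(1-\theta)\|a\|^2}\,a.$$
If $g(z)\le0$, return $z$.

**Step c.** Let $(u,b)$ be the cut at $z$ and let $h$ be its depth. Put
$$\Gamma=\min\Big\{1,\frac h{\|z-x\|}\Big\}+\theta\|a\|,\qquad t=\frac{\Gamma\|a\|}{10}.$$
Replace $(a,\beta)$ by $(a+tu,\ \beta+tb)/(1+t)$ and go to Step b.

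*Remark 3.1.* For $\theta=\frac12$, each trial point is the reflection of the original point $x$ in an averaged cut. The averaging is designed to increase
$$V(a,\beta)=\beta^{1-\theta}/\|a\|.$$
For $\theta=0$ this is the distance from $x$ to the averaged cut, the quantity that Haugazeau's method [9] increases. The extra factor $\|a\|^{-\theta}$ forces a fixed amount of progress even when the new cut is arbitrarily shallow.

**Lemma 3.2.** *Throughout Procedure B we have $\beta>0$ and $0<\|a\|\le1$, and every trial point $z$ satisfies (2). Each execution of Step c increases $\log V$ by at least $\Gamma^2/20$.*

*Proof.* The pair $(a,\beta)$ is a convex combination of cuts. Hence $\|a\|\le1$ and, by (4),
$$\langle a,y-x\rangle\ge\beta\quad\forall y\in C.\tag{5}$$
Initially $\beta>0$. As long as $\beta>0$, (5) gives $a\ne0$. Put $\alpha=\|a\|$, so that $\beta=(1-\theta)\alpha\|z-x\|$. Multiplying (5) by $\|z-x\|/\alpha$ gives $\langle z-x,y-x\rangle\ge(1-\theta)\|z-x\|^2$, which is (2).

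Now let
$$\xi=\langle u,a\rangle/\alpha,\qquad\nu=h/\|z-x\|,\qquad s=\Gamma/10\le0.15.$$
Then $t=s\alpha$, $b=(\xi+\nu)\|z-x\|$ and
$$\beta+tb=\beta\Big(1+\frac{s(\xi+\nu)}{1-\theta}\Big)>0,\qquad\|a+tu\|^2=\alpha^2(1+2s\xi+s^2).$$
So $\beta$ stays positive, and the increment of $\log V$ equals
$$(1-\theta)\log\Big(1+\frac{s(\xi+\nu)}{1-\theta}\Big)+\theta\log(1+s\alpha)-\frac12\log(1+2s\xi+s^2).$$
Replacing $\nu$ by $\nu'=\min\{1,\nu\}$ does not increase this expression, and $-1\le\xi+\nu'\le2$. We have $\log(1+X)\ge X-X^2/2$ for $X\ge0$, $\log(1+X)\ge X-X^2$ for $-\frac12\le X\le0$, and $\log(1+X)\le X$. The three terms are therefore at least
$$s(\xi+\nu')-4s^2,\qquad\theta s\alpha-s^2/4,\qquad-s\xi-s^2/2.$$
Their sum is at least $s\Gamma-5s^2=\Gamma^2/20$. □

**Theorem 3.3.** (i) *If $C$ has an interior point, then Procedure B stops after finitely many calls and returns a $\theta$-projection of $x$.*

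(ii) *Suppose that $g(c)<0$, that the subgradients of $g$ on $B(c,\|x-c\|)$ have norm at most $M$, and that $M\|x-c\|\le\kappa|g(c)|$. Then Procedure B makes at most $40\kappa^2/\theta+3$ calls.*

*Proof.* Assume $d=\operatorname{dist}(x,C)>0$, and keep the notation of the last proof. By (5), $\beta/\alpha\le d$. Also $V=(\beta/\alpha)^{1-\theta}\alpha^{-\theta}$.

(i) Let $B(c,r)\subset C$ and $\kappa_0=\|x-c\|/r$. Taking $y=c-ru$ in (4) gives $\langle u,c-x\rangle\ge b+r$ for every cut. Averaging yields $\alpha\ge1/\kappa_0$. Thus $V\le d^{1-\theta}\kappa_0^\theta$, while every update adds at least $\theta^2/(20\kappa_0^2)$ to $\log V$. So the procedure stops, and its output satisfies (2) by Lemma 3.2.

(ii) By Lemmas 3.2 and 2.1(i), all calls are made in $B(c,\|x-c\|)$. Averaging (4) at $y=c$ gives $\langle a,c-x\rangle\ge|g(c)|/M$, so $\kappa\alpha\ge1$. By Lemma 2.1(ii), the depth at every infeasible point $z$ that is called satisfies
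$$\kappa h\ge\operatorname{dist}(z,C)\ge d-\|z-x\|.\tag{6}$$
Consider
$$\Delta=\log\frac{d^{1-\theta}\kappa^\theta}V=(1-\theta)\log\frac d{(1-\theta)\|z-x\|}+\theta\log(\kappa\alpha)\ge0.$$
Initially $\alpha=1$ and $\beta\ge d/\kappa$. Since $V$ increases, $\Delta\le\log\kappa$ at all times.

At an infeasible trial point, (6) gives $\log(d/\|z-x\|)\le\kappa\nu$. Moreover $-(1-\theta)\log(1-\theta)\le\theta$ and $\log(\kappa\alpha)\le\kappa\alpha-1$. Therefore
$$\Delta\le\kappa(\nu+\theta\alpha).$$
If $\nu\le1$, this says $\Delta\le\kappa\Gamma$. If $\nu>1$, the same bound follows from $\Delta\le\log\kappa$. We also have $\theta\le\kappa\theta\alpha\le\kappa\Gamma$. By Lemma 3.2, the value after the update satisfies
$$\Delta_{\rm new}\le\Delta-\frac{\max\{\Delta,\theta\}^2}{20\kappa^2}.$$
While $\Delta>\theta$, each update increases $1/\Delta$ by at least $1/(20\kappa^2)$, so there are at most $20\kappa^2/\theta+1$ such updates. Each later update lowers $\Delta$ by at least $\theta^2/(20\kappa^2)$, so there are at most $20\kappa^2/\theta$ of those. The number of calls exceeds the number of updates by two. □

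We turn to low dimensions. The method below uses the value of $\kappa$, and we make no claim about its arithmetic cost. It places a cutting plane stage between two runs of the conditional gradient method [7] on a dual problem.

**Lemma 3.4.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, and let $0<\varepsilon\le1/n$. With $O(n\log(2/(n\varepsilon)))$ calls one can find a convex combination $A$ of linearizations of $\varphi$ such that $\varphi(z_A)-A(z_A)\le\varepsilon$, where $z_A=-\nabla A$.*

*Proof.* Let $\Phi=\varphi+\frac12\|\cdot\|^2$. The function $A+\frac12\|\cdot\|^2$ attains its minimum $Q(A)=A(0)-\frac12\|\nabla A\|^2$ at $z_A$. Put
$$E(A)=\min\Phi-Q(A),\qquad W(A)=\varphi(z_A)-A(z_A)=\Phi(z_A)-Q(A).$$
Then $0\le E\le W$. If $\ell$ is the linearization at $z_A$ and $0\le s\le1$, then
$$Q((1-s)A+s\ell)=Q(A)+sW(A)-\tfrac12s^2\|\nabla\ell-\nabla A\|^2\ge Q(A)+sW(A)-2s^2.$$
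A *basic step* makes this update with $s=\min\{1,W(A)/4\}$. It lowers $E$ by at least $\min\{W(A),4\}^2/8$.

*Stage 1.* Start from the linearization at $0$, for which $E\le\frac12$, and make $n$ basic steps. Each gives $E_{\rm new}\le E-E^2/8$, so the result $A_1$ has $E(A_1)\le8/n$.

*Stage 2.* Apply Lemma 2.2 with $o=z_{A_1}$, $R=4/\sqrt n$ and $\mu=n\varepsilon^2$. Take $\zeta^k=w^k+m^k$, where $w^k\in\partial\varphi(m^k)$. This uses $O(n\log(2/(n\varepsilon)))$ calls.

Let $\hat\varphi$ be the maximum of all linearizations collected so far, and let $y$ minimize $\hat\Phi=\hat\varphi+\frac12\|\cdot\|^2$. Since $-y\in\partial\hat\varphi(y)$, some convex combination $A_2$ of the pieces active at $y$ has $z_{A_2}=y$ and $Q(A_2)=\hat\Phi(y)$. In particular $\|y\|\le1$. From $A_1\le\hat\varphi\le\varphi$ we get
$$Q(A_1)+\tfrac12\|y-o\|^2\le\hat\Phi(y)\le\min\Phi,$$
so $y\in B(o,R)$. Take the index $k$ given by Lemma 2.2 and put $r=\|m^k-y\|$. Then $\|\zeta^k\|\le2+r$, and
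$$\hat\Phi(y)\ge\Phi(m^k)+\langle\zeta^k,y-m^k\rangle+\tfrac12r^2\ge\min\Phi-\mu(2+r)+\tfrac12r^2\ge\min\Phi-3\mu.$$
Thus $E(A_2)\le3n\varepsilon^2$.

*Stage 3.* Make basic steps from $A_2$ while $W>\varepsilon$. Each lowers $E$ by at least $\varepsilon^2/8$, so there are at most $24n$ of them. □

**Theorem 3.5.** *Let $\mathrm H=\mathbb R^n$, $\kappa\ge1$ and $0<\theta\le\frac12$. There is a deterministic method that finds a $\theta$-projection for every $(g,x)\in\mathcal G(\kappa)$ with $O(n\log(1+\kappa^2/(\theta n)))$ calls.*

*Proof.* Put $K=\kappa^2/\theta$. For $K\le n$, Theorem 3.3 suffices. So let $K>n$, $x=0$ and $d=\operatorname{dist}(0,C)>0$.

We first estimate $d$. Starting from $y^0=0$, make $n$ steps $y^{k+1}=y^k-g(y^k)_+w^k$ with $w^k\in\partial g(y^k)$. They satisfy
$$\|y^{k+1}-y\|^2\le\|y^k-y\|^2-g(y^k)_+^2\quad\forall y\in C.$$
Hence $\|y^k\|\le2d$ and $\|y^k-c\|\le\|c\|$, and the least value of $g(y^k)_+$ over $k<n$ is at most $d/\sqrt n$. For an index attaining it, put $\bar d=\|y^k\|+\kappa g(y^k)_+$. Lemma 2.1(ii) gives
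$$d\le\bar d\le qd,\qquad q=2+\kappa/\sqrt n.$$

Now set
$$\Lambda=5\kappa\bar d,\qquad\eta=\frac{\theta\bar d^{\,2}}{2q^2\Lambda}\le\frac d{20\kappa},\qquad\psi=(g+\eta)_+.$$
Apply Lemma 3.4 to $\varphi(y)=\psi(\Lambda y)/\Lambda$ with $\varepsilon=\eta/(2\Lambda)=1/(100Kq^2)$. Since $q^2\le10K/n$, this costs $O(n\log(1+K/n))$ calls.

Each linearization of $\psi$ can be taken to be either $0$ or $\eta$ plus a linearization of $g$. After rescaling we obtain $A=s(\ell+\eta)$, with $s\in[0,1]$ and $\ell\le g$ affine, and a point $z=-\Lambda\nabla A$ with $\psi(z)-A(z)\le\eta/2$. Consequently
$$A(z)\ge-\eta/2,\qquad(1-s)\psi(z)\le\eta/2,\qquad\langle-z,y-z\rangle=\Lambda(A(y)-A(z))\quad\forall y.\tag{7}$$

Let $c'=(1-\tau)P_C(0)+\tau c$ with $\tau=d/\|c\|$. Then $\|c'\|\le2d$ and $g(c')\le-d/\kappa$. Since $\langle-z,c'-z\rangle\ge-\|c'\|^2/4\ge-d^2$, (7) yields
$$-\frac{19}{20}\,\frac{sd}\kappa\ge A(c')\ge-\frac\eta2-\frac{d^2}\Lambda\ge-\frac9{40}\,\frac d\kappa.$$
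Thus $s\le\frac12$. By (7), $\psi(z)\le\eta$, that is, $z\in C$. For $y\in C$ we have $A(y)\le\eta/2$, and so
$$\langle-z,y-z\rangle\le\Lambda\eta\le\theta d^2\le\theta\|z\|^2.\qquad\square$$

## 4. Application to equilibrium problems

We now insert Procedure B into the scheme of [10], which combines Tseng's step [19] with Halpern's iteration. For brevity we use a constant step size. The assumptions are as follows.

$\mathcal E_1$. The set $C$ has an interior point, $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

$\mathcal E_2$. A mapping $F:C\to2^{\mathrm H}$ with nonempty values satisfies $\langle u,y-x\rangle\le f(x,y)$ for $x,y\in C$ and $u\in F(x)$. There is $L>0$ such that, for all such $x,y,u$, one can select $v\in F(y)$ with $\|u-v\|\le L\|x-y\|$.

The selection exists if $F$ is Hausdorff Lipschitz with a constant smaller than $L$, as in [10]. Neither $f$ nor $F$ needs to be defined outside $C$.

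**Algorithm 4.1.** Take $x^0\in C$, $\lambda=1/(2L)$, $t_k\in[0,1)$ and $\epsilon_k>0$.

**Step 1.** Choose $u^k\in F(x^k)$. Let $\theta_k$ be the largest number in $(0,\frac12]$ with $4\theta_k\lambda^2\|u^k\|^2\le\epsilon_k$. Compute $y^k=\Pi_{\theta_k}(x^k-\lambda u^k)$.

**Step 2.** Select $v^k\in F(y^k)$ with $\|u^k-v^k\|\le L\|x^k-y^k\|$. Compute
$$z^k=\Pi_{1/2}\big(y^k+\lambda(u^k-v^k)\big),\qquad x^{k+1}=t_kx^0+(1-t_k)z^k.$$

By Theorem 3.3(i), every iteration is finite and all iterates lie in $C$.

**Theorem 4.2.** *Assume $\mathcal E_1$ and $\mathcal E_2$.*

(i) *Let $f$ be pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$. Let each $f(\cdot,y)$ be sequentially weakly upper semicontinuous, and let $(EP)$ have a solution. If $0<t_k\to0$, $\sum t_k=\infty$ and $\epsilon_k/t_k\to0$, then $x^k$ converges strongly to the solution nearest to $x^0$.*

(ii) *Let $f$ be monotone, that is, $f(x,y)+f(y,x)\le0$. Let $\operatorname{diam}C\le D$, and let the values of $F$ have norm at most $G\le LD$. Suppose that $g$ is $M$-Lipschitz and $g(c)<0$, and put $\kappa=MD/|g(c)|$. For $0<\varepsilon\le G^2/L$, take $t_k=0$, $\epsilon_k=\lambda\varepsilon/2$ and $N=\lceil2LD^2/\varepsilon\rceil$. Then $\bar y=\frac1N\sum_{k<N}y^k$ satisfies*
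$$\bar y\in C,\qquad f(q,\bar y)\le\varepsilon\quad\forall q\in C.\tag{8}$$
*It is computed with $2N$ selections from $F$ and $O(\kappa^2G^2D^2/\varepsilon^2)$ calls to $g$.*

*Proof.* By Lemma 2.1(i), $\|x^k-\lambda u^k-y^k\|\le2\lambda\|u^k\|$. Hence
$$\langle x^k-\lambda u^k-y^k,q-y^k\rangle\le\epsilon_k\quad\forall q\in C.\tag{9}$$
Expanding the square and using (9), we get for $q\in C$
$$\begin{aligned}\|z^k-q\|^2&\le\|y^k+\lambda(u^k-v^k)-q\|^2\\&\le\|x^k-q\|^2-\|x^k-y^k\|^2+\lambda^2\|u^k-v^k\|^2+2\lambda\langle v^k,q-y^k\rangle+2\epsilon_k\\&\le\|x^k-q\|^2-\tfrac34\|x^k-y^k\|^2+2\lambda f(y^k,q)+2\epsilon_k.\end{aligned}\tag{10}$$

(i) By Minty's lemma, the solution set equals $\{p\in C:f(y,p)\le0\ \forall y\in C\}$, so it is closed and convex. Let $p$ be its point nearest to $x^0$, and put $\xi_k=\|x^k-p\|^2$. By (10), $\xi_{k+1}\le(1-t_k)\xi_k+t_k\xi_0+2\epsilon_k$. Thus $\{x^k\}$ and $\{z^k\}$ are bounded. Also
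$$\xi_{k+1}\le(1-t_k)\big(\xi_k-\tfrac34\|x^k-y^k\|^2\big)+t_kb_k,\qquad b_k=2\langle x^0-p,x^{k+1}-p\rangle+2\epsilon_k/t_k.$$
Along a subsequence as in Lemma 2.3, this forces $x^k-y^k\to0$. Since $\|z^k-y^k\|\le\lambda\|u^k-v^k\|$, we also have $x^{k+1}-y^k\to0$. By (9),
$$\lambda f(y^k,q)\ge\lambda\langle v^k,q-y^k\rangle\ge-\tfrac32\|x^k-y^k\|\,\|q-y^k\|-\epsilon_k.$$
So every weak cluster point of $x^{k+1}$ along the subsequence solves $(EP)$. Hence $\limsup b_k\le0$ along it, and Lemma 2.3 gives $\xi_k\to0$.

(ii) Sum (10) over $k<N$ and use monotonicity and convexity. This gives $f(q,\bar y)\le LD^2/N+\varepsilon/2\le\varepsilon$. All inputs of Procedure B lie within $3D/2$ of $c$, and both $2$ and $1/\theta_k$ are at most $4G^2/(L\varepsilon)$. By Theorem 3.3(ii), one iteration costs $O(\kappa^2G^2/(L\varepsilon))$ calls. Finally, $N\le3LD^2/\varepsilon$. □

*Remark 4.3.* For monotone variational inequalities, where $f(x,y)=\langle F(x),y-x\rangle$, the order $LD^2/\varepsilon$ is optimal for deterministic methods in high dimension even with exact projections [16]. Example 5.3 shows that the number of calls to $g$ has optimal order too. Separate counts of this kind go back to gradient sliding [13]. Here they are obtained with $F$ evaluated only on $C$, and the algorithm uses none of $c$, $M$ and $\kappa$.

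## 5. Worst-case examples

The first construction follows the nested boxes of Nemirovsky and Yudin [15] and the sign-guessing argument of Braun, Guzmán and Pokutta [5]. We include the proof because we need control of the function values.

Let $m,J\ge1$ be integers, let $r>0$, and put $r_j=4^{-j}r$. Choose $s^0,\dots,s^{J-1}$ independently and uniformly in $\{-1,1\}^m$. Define $o^0=0$, $o^{j+1}=o^j+r_js^j$, $o=o^J$ and
$$\varphi(y)=\max_{0\le j<J}4^{-j}\big(\|y-o^{j+1}\|_\infty-r_j/2\big),\qquad y\in\mathbb R^m.$$
This function is convex and $1$-Lipschitz. Since $\sum_{l>j}r_l\le r_j/3$, we have $\varphi(o)<0$ and $\|o\|\le\frac43r\sqrt m$.

**Lemma 5.1.** *Subgradients can be returned in such a way that any method making at most $N<mJ/2$ calls to $\varphi$ outputs a point $y$ with $\varphi(y)\ge16^{1-J}r/2$ with probability at least $\frac12$.*

*Proof.* Treat the output as one more query. Given a query $y$, disclose signs one at a time. Let $j$ be the first level that has an undisclosed sign. Among its undisclosed coordinates choose $i$ maximizing $|y_i-o^j_i|$, and disclose $s^j_i$. Call this a *miss* if $s^j_i$ differs from the sign of $y_i-o^j_i$, where $0$ counts as positive. Continue until a miss occurs or no signs remain.

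Suppose a miss occurs at $(j,i)$. Then $|y_i-o^{j+1}_i|=|y_i-o^j_i|+r_j$. Hence $T=\|y-o^{j+1}\|_\infty$ is at least $r_j$ and is attained at a disclosed coordinate. Each term of $\varphi(y)$ from a later level is at most
$$4^{-j-1}(T+r_j/3)\le4^{-j}(T-r_j/2).$$
So the disclosed signs determine $\varphi(y)$ and a subgradient, which we return. Moreover $\varphi(y)\ge16^{-j}r/2$.

At the end, disclose any remaining signs against arbitrary guesses. Given the past, each disclosure is a miss with probability $\frac12$. Therefore, with probability at least $\frac12$, there are at least $mJ/2>N$ misses in total. In that event every query, including the output, ends in a miss. □

**Theorem 5.2.** *Let $\dim\mathrm H\ge2$, $\kappa\ge3$ and $0<\theta\le\frac12$. Suppose that a method makes at most $N$ calls and, for each $(g,x)\in\mathcal G(\kappa)$, returns a $\theta$-projection with probability at least $\frac23$. Then $N$ is at least a positive absolute constant times the quantity in (3).*

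*Proof.* Put $K=\kappa^2/\theta$ and $n=\dim\mathrm H$. The quantity in (3) is at most $K$. One call is always necessary, since the output must equal $x$ exactly when $x\in C$. We may therefore assume that $K'=K/600\ge1$. Set
$$m=\min\{n-1,\lfloor K'\rfloor\},\qquad J=1+\lfloor\log_{256}(K'/m)\rfloor,\qquad r=\sqrt{\theta/m}.$$
Take $x=0$. Let $g$ depend on $m+1$ orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^m$ through
$$g(t,y)=\frac1{\sqrt2}\Big(\varphi(y)+\frac3\kappa(1-t)\Big).$$
This function is $1$-Lipschitz, and $\|o\|^2\le2\theta$. The point $c=(4,o)$ satisfies $\|c\|\le5$ and $\kappa g(c)\le-9/\sqrt2$. Hence $(g,0)\in\mathcal G(\kappa)$.

Since $(1,o)\in C$, we have $\operatorname{dist}(0,C)\le1+\theta$. By Lemma 2.1(i), a $\theta$-projection has $t\le(1+\theta)/(1-\theta)\le1+4\theta$. Its feasibility then gives
$$\varphi(y)\le12\theta/\kappa<16^{1-J}r/2,$$
where the last inequality is equivalent to $576\cdot256^{J-1}m<K$. Lemma 5.1 yields $N\ge mJ/2$.

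If $m=\lfloor K'\rfloor$, then $m\ge K/1200$. Otherwise $m=n-1\ge n/2$, and $J$ is at least a constant multiple of $\log(1+K/n)$. Either case proves the claim. □

**Example 5.3.** Let $0<\rho\le1$ and $0<\varepsilon\le\frac14$. Take $J=1$, $m=\lceil(2\rho\varepsilon)^{-2}\rceil-1$ and $r=m^{-1/2}$, so that $\rho\varepsilon<r/2\le\rho$. Consider the variational inequality on $\mathbb R\times\mathbb R^m$ with
$$F\equiv(1,0),\qquad g(t,y)=\max\{\varphi(y)-\rho t,\ \|(t,y)\|-3\}.$$
The starting point $(1,0)$ is feasible, and $g(1,o)\le-\rho$. In Theorem 4.2(ii) we may thus take $G=L=1$ and $D=6$, with $\kappa\le9/\rho$.

Since $(0,o)\in C$, a point satisfying (8) has $t\le\varepsilon$, and hence $\varphi(y)\le\rho\varepsilon<r/2$. By Lemma 5.1, finding such a point with probability $\frac23$ takes at least $m/2$ calls. This is at least a constant multiple of $\kappa^2G^2D^2/\varepsilon^2$.

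Finally we return to Procedure A. Consider a deterministic method that makes its calls at $y^0=x,y^1,y^2,\dots$ until one of these points lies in $C$. Call it *Fejér monotone on $\mathcal G(\kappa)$* if, on every instance of that class,
$$\|y^{k+1}-y\|\le\|y^k-y\|\quad\text{for all }y\in C\text{ and all }k.$$
The method may use all earlier answers. Examples are Procedure A, subgradient projections with relaxation parameters in $[0,2]$, and projections or reflections with respect to the intersection of all known cuts.

**Theorem 5.4.** *Let a deterministic method be Fejér monotone on $\mathcal G(7)$.*

(i) *If $\dim\mathrm H=\infty$, there is an instance in $\mathcal G(7)$ on which no $y^k$ lies in $C$.*

(ii) *If $\dim\mathrm H=n\ge2$, there is an instance in $\mathcal G(7)$ on which $y^k\notin C$ for all $k<\frac14e^{(n-1)/1250}$.*

*In both cases $g$ is differentiable at these points.*

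*Proof.* Take $x=0$ and fix a unit vector $e_0$. We build $g$ as a supremum of affine pieces with gradients $w=e-e_0/5$, where $e\perp e_0$ and $\|e\|=1$. All values and gradients are to be divided by $\|w\|=\sqrt{26}/5$, and we suppress this factor. The *model* is the maximum of the pieces chosen so far. The first piece has value $1$ at $y^0$. Each call at $y^i$ is answered with the value $\gamma_i$ and the gradient of the newest piece.

Whenever the method proposes a point $y^k$ at which the model is nonpositive, we first add the piece
$$\ell(y)=\tfrac14\min_{i<k}\gamma_i+\langle e-e_0/5,\ y-y^k\rangle.$$
Here $e$ is chosen so that $|\langle e,v\rangle|\le\|v\|/25$ whenever $v$ is an earlier choice of $e$ or one of the vectors $y^i-y^k$, $i<k$. This is always possible in infinite dimension. In dimension $n$, a random unit vector of $e_0^\perp$ violates any one of these at most $2k$ conditions with probability at most $2e^{-(n-1)/1250}$ [2, Lemma 2.2]. So it is possible in the range stated in (ii). By this choice, any two gradients have nonnegative inner product.

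We show by induction that all $\gamma_i$ are positive, and that the model belongs to $\mathcal G(7)$ and agrees with all answers. Assuming this so far, the method run on the model produces the same points. Hence each step is Fejér monotone for the feasible set of the model in force when the step is taken.

For each gradient $w$ of the model, that feasible set is invariant under translation by $-sw$, $s\ge0$. Letting $s\to\infty$ in the Fejér inequality shows that no existing piece increases along the step. Thus only the newest piece can be positive at the current iterate. The rule for adding pieces ensures that it is positive when the call is answered.

It also follows that $y^i-\gamma_iw/\|w\|^2$ is feasible for the model at time $i$, where $w$ is the newest gradient. So the iterates stay within $2\gamma_i$ of $y^i$, up to and including the point where the next piece is added. The pieces added after time $i$ start with values at most $\gamma_i/4,\gamma_i/16,\dots$. Therefore
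$$\|y^k-y^i\|\le2\gamma_i\big(1+\tfrac14+\tfrac1{16}+\cdots\big)\le3\gamma_i\qquad(i<k).$$
A piece added at $y^k$ consequently satisfies
$$\ell(y^i)\le\tfrac14\gamma_i+\big(\tfrac1{25}+\tfrac15\big)3\gamma_i=0.97\,\gamma_i\qquad(i<k),$$
so it changes no earlier answer. Since $\|y^k\|\le3$, every piece is at most $-15$ at $c=100e_0$. After normalization this gives $\|c\|\le7|g(c)|$, which completes the induction.

Let $g$ be the supremum of all the pieces. The same estimates show that $(g,0)\in\mathcal G(7)$, and that near each $y^i$ the function $g$ coincides with the piece used there. Hence the method run on $g$ produces these points, and none of them is feasible. □

In particular, Procedure A need not terminate in an infinite-dimensional Hilbert space, even for a single Lipschitz constraint that satisfies Slater's condition. On every instance in $\mathcal G(7)$, Procedure B with $\theta=\frac12$ returns a feasible point satisfying (1) within $3923$ calls, whatever the dimension.
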